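# A Short Convergence Proof for the Enumerative Algorithm for the Second-Order Cone Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernandes, Fukushima, Júdice and Sherali introduced an enumerative algorithm for the Second-Order Cone Eigenvalue Complementarity Problem (SOCEiCP) and proved its global convergence. We give a simpler proof under the same hypotheses, namely a positive definite matrix $B$ and valid finite bounds on the variables. Each branching step reduces the total width of the current box by at least the current residual. Hence the residuals along any branch sum to at most $2n-r$, where $n$ is the dimension and $r$ is the number of Lorentz cones. This gives the convergence theorem, and also an explicit bound on the number of branchings for every positive tolerance. To make the argument self-contained, we derive the variational inequality reduction and the existence of a solution by known elementary techniques, without invoking a fixed point theorem.

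**Keywords:** Eigenvalue Problems, Complementarity Problems, Global Optimization, Branch-and-Bound.

**AMS Subject Classification:** 90C33, 90C26, 90C30

## 1. Introduction

Let $A,B\in\mathbb R^{n\times n}$, where $B$ is positive definite (PD), that is, $x^TBx>0$ for $x\ne0$. Neither matrix needs to be symmetric. The *Second-Order Cone Eigenvalue Complementarity Problem* (**SOCEiCP**) asks for $\lambda\in\mathbb R$ and $x\in\mathbb R^n\setminus\{0\}$ satisfying

$$w=(\lambda B-A)x,\qquad x\in K,\qquad w\in K^*,\qquad x^Tw=0. \tag{1}$$

Here $K^*=\{w: w^Tp\ge0\ \ \forall p\in K\}$, and

$$K=K_1\times\cdots\times K_r,\qquad K_i=\{(x_0^i,\bar x^i)\in\mathbb R\times\mathbb R^{n_i-1}:\|\bar x^i\|\le x_0^i\},\qquad \sum_{i=1}^r n_i=n.$$

Fernandes, Fukushima, Júdice and Sherali [4] reduce (1) to a variational inequality, deduce that it is solvable, and design an enumerative algorithm for it. Solvability was already known from Seeger and Torki [10]. The principal new theorem of [4] is the global convergence of the algorithm [4, Theorem 4.3]. Its proof follows Brás, Júdice and Sherali [3], and is the simplest earlier proof known to us. It extracts a convergent subsequence of points and boxes, and then a further subsequence on which one fixed variable is always branched. A safeguard in the branching rule makes the interval of that variable shrink geometrically. Limits are then taken in the linearized product constraints and in the rule that selects the variable.

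In this paper we replace these steps by the single inequality

$$\text{width of a child}\ \le\ \text{width of its parent}\ -\ \text{residual at the parent},$$

which we sum along a branch. There is no need to follow a particular variable or to consider limiting boxes, and the safeguard plays no role. The conclusion is also stronger, since the residuals are summable with a bound independent of $A$ and $B$.

The product constraints go back to McCormick [8] and Al-Khayyal and Falk [1], and are a case of the Reformulation-Linearization Technique (RLT) of Sherali and Tuncbilek [11]. It is classical that they are exact when a variable is at one of its bounds, and the algorithm of [11] relies on this when it splits an interval at the current point; see [2] for a recent discussion. Lemma 3.2 below is a quantitative form of that fact. Our contribution is its use in a telescoping sum, which we have not seen elsewhere.

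The algorithm is well defined only because (1) is solvable, so we also prove the reduction and existence theorems [4, Theorems 2.3 and 2.4]. We claim no new idea for this part. In [4], and in the extension to tensors by Hou, Ling and He [5], the reduction is obtained from KKT conditions and a case analysis. We use instead the scaling argument found in Ling, He and Qi [6, proof of Theorem 2.1], which also appears within one case of the proof in [4]. For existence, [4] quotes the solvability of variational inequalities on compact convex sets, and [6] quotes Ky Fan's inequality. We give a direct computation, which applies the exterior calculus approach to Brouwer's theorem (see Mawhin [7]) to Robinson's normal map [9].

Section 2 establishes solvability, and Section 3 describes the subproblems of the algorithm. The convergence theorem is proved in Section 4, and Section 5 contains some closing comments.

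## 2. The Variational Inequality and the Existence of a Solution

We first recall why $K^*=K$. The Cauchy–Schwarz inequality gives $K\subseteq K^*$. Conversely, testing $w\in K^*$ against the vectors with $i$th block $(1,-v)$, $\|v\|\le1$, and all other blocks zero gives $\|\bar w^i\|\le w_0^i$.

Define $e\in\mathbb R^n$ by $e^Tx=\sum_i x_0^i$, and let $\bar K=\{x\in K:e^Tx=1\}$. This set is nonempty, convex and compact, and every point of $K$ is a nonnegative multiple of a point of $\bar K$. Since $B$ is PD, the functions

$$\lambda(x)=\frac{x^TAx}{x^TBx},\qquad F(x)=\lambda(x)Bx-Ax$$

are continuous on $\bar K$. Consider the problem

**VI$(F,\bar K)$:** Find $x\in\bar K$ such that $F(x)^T(p-x)\ge0$ for all $p\in\bar K$.

**Theorem 2.1.** *A point $x\in\bar K$ solves VI$(F,\bar K)$ if and only if $(x,\lambda(x))$ solves SOCEiCP.*

*Proof.* The definition of $\lambda(x)$ gives $x^TF(x)=0$. Thus the variational inequality says that $F(x)^Tp\ge0$ for all $p\in\bar K$. By scaling, this means $F(x)\in K^*$, which is the only remaining condition in (1). ∎

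**Theorem 2.2.** *SOCEiCP has a solution with $x\in\bar K$.*

*Proof.* Let $P$ be the Euclidean projection onto $\bar K$, and put $g(v)=F(P(v))-P(v)$. It suffices to find $v$ with $v+g(v)=0$. Indeed, $x=P(v)$ then satisfies $F(x)=x-v$, so the projection inequality $(x-v)^T(p-x)\ge0$, $p\in\bar K$, allows us to apply Theorem 2.1.

Since $P$ is nonexpansive and $\bar K$ is compact, $g$ is uniformly continuous and $\|g(v)\|_\infty\le M$ for some constant $M$. Fix $\delta\in(0,1]$. Mollifying $g$ gives a smooth map $h$ with $\|h(v)\|_\infty\le M$ and $\|h(v)-g(v)\|_\infty\le\delta$ for all $v$. Take a smooth function $\sigma$ equal to $0$ on $(-\infty,-\delta]$ and to $1$ on $[\delta,\infty)$, and set

$$\alpha_j(v)=\sigma(v_j),\qquad \beta_j(v)=\sigma(v_j+h_j(v)),\qquad j=1,\dots,n.$$

Where $|v_j|>M+1$, the functions $\alpha_j$ and $\beta_j$ are equal and locally constant. Hence each form

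$$\omega_j=(\beta_j-\alpha_j)\,\mathrm d\beta_1\wedge\cdots\wedge\mathrm d\beta_{j-1}\wedge\mathrm d\alpha_{j+1}\wedge\cdots\wedge\mathrm d\alpha_n$$

vanishes outside the cube $Q=[-M-1,M+1]^n$, and Stokes' theorem gives $\int_Q\mathrm d\omega_j=0$. This identity allows us to replace $\mathrm d\alpha_j$ by $\mathrm d\beta_j$, successively for $j=1,\dots,n$, to obtain

$$\int_Q\mathrm d\beta_1\wedge\cdots\wedge\mathrm d\beta_n=\int_Q\mathrm d\alpha_1\wedge\cdots\wedge\mathrm d\alpha_n=\Big(\int_{-\delta}^{\delta}\sigma'\Big)^n=1.$$

So all the $\mathrm d\beta_j$ are nonzero at some $v\in Q$. At this point $|v_j+h_j(v)|<\delta$ for all $j$, and therefore $\|v+g(v)\|_\infty\le2\delta$. As $\delta$ is arbitrary and $Q$ is compact, $v+g(v)$ has a zero in $Q$. ∎

*Remark 1.* A reader who accepts Brouwer's theorem needs only the first paragraph of this proof, since $-g$ maps $[-M,M]^n$ continuously into itself.

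## 3. The Nonlinear Programming Formulation

From now on, coordinates are numbered $j=1,\dots,n$. Fix finite bounds $l<u$ and $L_j<U_j$ that are *valid*, in the sense that every solution of (1) with $x\in\bar K$ satisfies $l\le\lambda\le u$ and $L\le w\le U$. Such bounds exist, because these solutions have $\lambda=\lambda(x)$ and $w=F(x)$. Procedures for computing bounds are given in [4, Section 5].

Introduce variables $y_j$ and $z_j$ to represent the products $\lambda x_j$ and $w_jx_j$, and write $\zeta=(x,w,\lambda,y,z)$. Let $\Omega$ be the closed set defined by

$$w=By-Ax,\quad x\in\bar K,\quad w\in K,\quad e^Ty=\lambda,\quad \sum_{j=1}^n z_j=0,\quad l\le\lambda\le u,\quad L\le w\le U.$$

To each box $[c,d]\subset\mathbb R^n$ corresponds the program

$$\textbf{NLP}(c,d):\quad\text{Minimize } f(\zeta)=\sum_{j=1}^n\big[(y_j-\lambda x_j)^2+(z_j-w_jx_j)^2\big]$$

subject to $\zeta\in\Omega$, $c\le x\le d$ and, for all $j$,

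$$-(\lambda-l)(x_j-c_j)\le y_j-\lambda x_j\le(u-\lambda)(x_j-c_j), \tag{2}$$

$$-(u-\lambda)(d_j-x_j)\le y_j-\lambda x_j\le(\lambda-l)(d_j-x_j), \tag{3}$$

$$-(w_j-L_j)(x_j-c_j)\le z_j-w_jx_j\le(U_j-w_j)(x_j-c_j), \tag{4}$$

$$-(U_j-w_j)(d_j-x_j)\le z_j-w_jx_j\le(w_j-L_j)(d_j-x_j). \tag{5}$$

This is the program NLP$_3$ of [4]. The quadratic terms cancel in each of (2)–(5), leaving the linear RLT constraints (44)–(51) of that paper. The *residual* of $\zeta$ is the continuous function

$$\psi(\zeta)=\max_j\psi_j(\zeta),\qquad\text{where}\quad \psi_j(\zeta)=\max\left\{\frac{|y_j-\lambda x_j|}{u-l},\ \frac{|z_j-w_jx_j|}{U_j-L_j}\right\}.$$

**Proposition 3.1.**

(i) *If $\zeta\in\Omega$ and $\psi(\zeta)=0$, then $(x,w,\lambda)$ solves SOCEiCP.*

(ii) *If SOCEiCP has a solution with $x\in\bar K\cap[c,d]$, then NLP$(c,d)$ is feasible.*

*Proof.* In (i) we have $y=\lambda x$ and $z_j=w_jx_j$, so the constraints defining $\Omega$ give (1), with $x\ne0$. In (ii), define $y$ and $z$ by these equations. Then $\zeta\in\Omega$, and (2)–(5) hold because their middle terms vanish. ∎

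**Lemma 3.2.** *Every feasible point $\zeta$ of NLP$(c,d)$ satisfies*

$$\psi_j(\zeta)\le\min\{x_j-c_j,\ d_j-x_j\},\qquad j=1,\dots,n. \tag{6}$$

*Proof.* In (2) and (3), the factors $\lambda-l$ and $u-\lambda$ lie in $[0,u-l]$. In (4) and (5), the factors $w_j-L_j$ and $U_j-w_j$ lie in $[0,U_j-L_j]$. Divide by $u-l$ and $U_j-L_j$, respectively. ∎

## 4. Convergence of the Enumerative Algorithm

The algorithm of [4] builds a binary tree of boxes. At the root, the $r$ coordinates $x_0^i$ range over $[0,1]$ and the other $n-r$ coordinates range over $[-1,1]$. Thus the root box contains $\bar K$, and its side lengths sum to $2n-r$.

**Step 0 (Initialization)** - Choose $\epsilon\ge0$. Compute a feasible point of the root program, and let the root be the only open node.

**Step 1 (Choice of node)** - Remove from the list of open nodes one whose point $\zeta$ has the least value of $f$. Let $[c,d]$ be its box.

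**Step 2 (Branching)** - If $\psi(\zeta)\le\epsilon$, stop. Otherwise take $j$ with $\psi_j(\zeta)=\psi(\zeta)$, and take either $t=x_j$ or $t=(c_j+d_j)/2$. Create two children by splitting $[c_j,d_j]$ into $[c_j,t]$ and $[t,d_j]$.

**Step 3 (Update)** - For each child whose program is feasible, compute a feasible point and add the child to the list. Go to Step 1.

In [4], the computed points are stationary points, and the midpoint is used exactly when $x_j$ is closer than $0.1(d_j-c_j)$ to an endpoint. These are particular choices in the scheme above, so the following theorem contains [4, Theorem 4.3].

**Theorem 4.1.** *Let $B$ be PD and let the bounds $l,u,L,U$ be as in Section 3.*

(i) *The root program is feasible, and there is an open node whenever Step 1 is reached.*

(ii) *If $\zeta^0,\dots,\zeta^m$ are the points at consecutive split nodes of a branch, then*

$$\sum_{s=0}^m\psi(\zeta^s)\le2n-r. \tag{7}$$

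(iii) *For $\epsilon=0$, the algorithm either stops with a solution of SOCEiCP or generates an infinite tree. Along every infinite branch the computed points are bounded, and the $(x,w,\lambda)$-part of each of their accumulation points solves SOCEiCP.*

*Proof.* (i) Fix a solution with $x^*\in\bar K$, by Theorem 2.2. The root box contains $x^*$, and if a box contains $x^*$, so does one of its children. By Proposition 3.1(ii), no such node is discarded as infeasible.

(ii) Call $W=\sum_j(d_j-c_j)$ the *width* of a box. In Step 2, inequality (6) shows that $x_j$ is at distance at least $\psi(\zeta)$ from both ends of $[c_j,d_j]$. The same is then true of the midpoint. Each child therefore loses an interval of length at least $\psi(\zeta)$, so that

$$W(\text{child})\le W(\text{parent})-\psi(\zeta).$$

Widths are nonnegative and at most $2n-r$. Summing along the branch gives (7).

(iii) If the algorithm stops, Proposition 3.1(i) applies. Otherwise, by (i), it splits infinitely many nodes. The variables $x,w,\lambda$ are bounded, and hence so are $y,z$ by (6). Along an infinite branch, (7) gives $\psi(\zeta^s)\to0$. Every accumulation point thus lies in $\Omega$ and has zero residual, and Proposition 3.1(i) applies again. ∎

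The estimate (7) has two further consequences.

**Corollary 4.2.** *Assume the hypotheses of Theorem 4.1.*

(i) *If $\epsilon>0$, the algorithm stops at a point with $\psi\le\epsilon$ after fewer than $2^{(2n-r)/\epsilon}$ branchings.*

(ii) *If $\epsilon=0$ and the algorithm does not stop, then every accumulation point of the whole sequence selected in Step 1 yields a solution of SOCEiCP.*

*Proof.* (i) Every split node has residual greater than $\epsilon$. By (7), each branch contains fewer than $(2n-r)/\epsilon$ split nodes, and the tree is binary.

(ii) By König's lemma, the tree has an infinite branch. At each execution of Step 1, one node of this branch is open, and its depth tends to infinity with the iteration count. By (7), its residual tends to zero, and hence so does its value of $f$. The selected node has no larger value of $f$. Every accumulation point of the selected points therefore lies in $\Omega$ and has $f=0$, that is, $\psi=0$. Now apply Proposition 3.1(i). ∎

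*Remark 2.* The argument also covers the reduced programs of [4, Remark 2], which keep only one lower and one upper RLT inequality for each product. These still give $\psi_j(\zeta)\le d_j-c_j$. With the choice of $t$ made in [4], each child loses width at least $0.1(d_j-c_j)\ge0.1\,\psi(\zeta)$. Hence Theorem 4.1 holds with $10(2n-r)$ on the right of (7).

## 5. Conclusions

For a PD matrix $B$ and valid finite bounds, we have derived the convergence of the enumerative algorithm for SOCEiCP from one telescoping sum. The proof uses only the feasibility of the computed points, and it permits splitting at the current point or at the midpoint at every node. It also bounds the number of branchings for a positive tolerance. This bound is exponential and does not explain the small trees often observed in [4]. A sharper analysis might exploit the stationarity of the computed points, which has not been used here.
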